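\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certifying Convergence in Monotone Games with a Single Bilinear Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for training generative adversarial networks, such as centripetal acceleration, are often justified by an eigenvalue computation on the game $\min_\theta\max_\phi\theta\phi$. We show that this one game decides convergence on all smooth monotone games. A fixed-coefficient method with positive stage weights, any finite memory and any number of gradient calls converges on $\theta\phi$ for small step-sizes if and only if it converges on every $L$-Lipschitz monotone game for step-sizes up to $c/L$. The same eigenvalue gives the tight last-iterate rate, for example $t^{-1/6}$ for the classical Runge--Kutta method. For $n$-step methods with one gradient call, the stability limits on linear and on nonlinear strongly monotone games differ by a factor $O(n^2)$, whatever the coefficients are. A planar example shows that the condition on the weights cannot be dropped.
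\end{abstract}

\section{Introduction}
Training a generative adversarial network (GAN) \cite{gan} means looking for an equilibrium of a differentiable game. Player $i$ controls a block $w^i$ of the vector $w\in\R^d$ and has a loss $l_i$. The simultaneous gradient is $\xi=(\nabla_{w^i}l_i)_i$. We call the game \emph{monotone} and \emph{$L$-Lipschitz} if, for all $w,w'$,
\begin{align}\label{mono}
\ip{\xi(w)-\xi(w')}{w-w'}\ge0,\qquad \|\xi(w)-\xi(w')\|\le L\|w-w'\|,
\end{align}
and \emph{$\mu$-strongly monotone} if the inner product is at least $\mu\|w-w'\|^2$. Smooth convex-concave min-max problems are the main examples. The Nash equilibria are the zeros of $\xi$, and we always assume that one exists.

Gradient descent spirals away from the equilibrium even in the game
\begin{align}\label{bil}
\min_{\theta\in\R}\max_{\phi\in\R}\ \theta\phi .
\end{align}
Many remedies have been proposed, including extragradient \cite{korp}, optimism \cite{popov,dask} and Runge--Kutta integration \cite{qin}. Peng, Dai, Zhang and Cheng \cite{peng} compare the cycling with uniform circular motion and add a \emph{centripetal acceleration} term, a difference of successive gradients. They prove linear convergence for bilinear games and leave more complicated games for later study. This pattern is common. On linear games every method reduces to a characteristic polynomial, but for nonlinear games that polynomial gives only local information \cite{azizian}. Global results have been obtained one family of methods at a time.

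We ask whether the computation on \eqref{bil} is already enough. There are reasons to doubt it. The heavy-ball method tuned on quadratics can cycle on a strongly convex function \cite{lrp}. Moreover, an accurate integrator damps a slow rotation very weakly, so one expects a rough nonlinearity to overcome the damping. Nevertheless the answer is yes, under a sign condition which is automatic for methods with one gradient call per step.

We prove the following results.
\begin{enumerate}
\item A fixed-coefficient method with positive weights converges on all monotone Lipschitz games for small step-sizes if and only if it does so on \eqref{bil}. Its last-iterate rate is $\Theta(t^{-1/(2r)})$, where $2r$ is the order of its damping on \eqref{bil}. No constant depends on the dimension, and no smoothness beyond \eqref{mono} is used.
\item For $n$-step methods with one gradient call, stability on two-dimensional quadratic games up to a Lipschitz constant $L_{\rm lin}$ implies global linear convergence on all strongly monotone games up to $L_{\rm lin}/(Cn^2)$, with $C$ an absolute constant.
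\item A third-order method with one negative weight cycles on a planar game at every step-size. We also show that the first result cannot be derived from the inequalities \eqref{mono} at the iterates and the equilibrium alone.
\end{enumerate}

\textbf{Outline.} Section 2 defines the methods, explains the main idea and discusses earlier work. Section 3 states the convergence theorems. Section 4 gives examples and counterexamples, and Section 5 lists what remains open. The proofs are in the appendices.

\section{Fixed-Coefficient Methods}
With the same parameters for both players, the method Grad-SCA of \cite{peng} is
\begin{align}\label{sca}
W_{t+1}=W_t-\alpha\,\xi(W_t)-\beta\,\big(\xi(W_t)-\xi(W_{t-1})\big).
\end{align}
We allow any finite memory and any number $s$ of gradient calls. The state $x_t$ is a finite list of vectors in $\R^d$. With step-size $h>0$, the method visits the \emph{stages} $W_t=(W_{t,1},\dots,W_{t,s})$ and updates its state by
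\begin{align}\label{method}
W_t=Ux_t-Ag_t,\qquad g_{t,i}=h\,\xi(W_{t,i}),\qquad x_{t+1}=Qx_t-Bg_t .
\end{align}
Here $A,B,Q,U$ are fixed real matrices acting on lists of vectors, and $A$ is strictly lower triangular. These are the explicit general linear methods of numerical analysis \cite{bb}.

We make the usual consistency and stability assumptions. The number $1$ is an algebraically simple eigenvalue of $Q$, and all other eigenvalues have modulus less than $1$. There are vectors $\be,\bpi$ with
\begin{align*}
Q\be=\be,\quad \bpi^TQ=\bpi^T,\quad \bpi^T\be=1,\quad U\be=\one,\quad \bpi^TB\one=1,
\end{align*}
where $\one=(1,\dots,1)^T\in\R^s$. We call $b=B^T\bpi$ the vector of \emph{weights} and $w_t=\bpi^Tx_t$ the \emph{iterate}. Thus $w_{t+1}=w_t-\sum_ib_ig_{t,i}$ and $\sum_ib_i=1$. In particular $b=1$ whenever $s=1$. For a Runge--Kutta method, $b$ is the usual weight vector. The method \emph{converges} on a game if, for every $x_0$, there is an equilibrium $\bar w$ with $x_t\to\be\bar w$.

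Identify $\R^2$ with $\mathbb C$. If $h\xi(w)=\lambda w$, then $x_{t+1}=Q_\lambda x_t$, where
\[
Q_\lambda=Q-\lambda B(I+\lambda A)^{-1}U.
\]
For small $\lambda$, this matrix has one eigenvalue $R(\lambda)=1-\lambda+O(\lambda^2)$ near $1$, and the others stay inside the unit circle. The game \eqref{bil} has $\lambda=-\rmi h$. Since $|R(\rmi\omega)|^2$ is even and real analytic, the method converges on \eqref{bil} for all small $h$ if and only if
\begin{align}\label{test}
|R(\rmi\omega)|^2=1-c_0\,\omega^{2r}+O(\omega^{2r+2})\qquad\text{for some } c_0>0 \text{ and integer } r\ge1 .
\end{align}
We then say that the method \emph{passes the bilinear test with order $r$}.

The intuition is as follows. Condition \eqref{test} says that a circular motion of angular speed $\omega$ is pulled toward its center at a rate proportional to $\omega^{2r}$. When $r=1$, this pull is strong enough to absorb crude Lipschitz estimates of the nonlinearity. When $r\ge2$, it is not. However, a monotone field can deviate from an affine one only where it dissipates, that is, where the inner products in \eqref{mono} are strictly positive. We therefore split the trajectory into a slow part and a remainder. The slow part is damped because of \eqref{test}. The remainder is created by the nonlinearity, and it is paid for by the dissipation of the game itself.

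\textbf{Related works.} The tight last-iterate rate $t^{-1/2}$ in monotone games is known for extragradient and for the optimistic method \cite{golowich,glg,gtg,coz}. Negative momentum for convex-concave problems is studied in \cite{swa}. Integral quadratic constraints certify rates of a given method on strongly monotone games \cite{zblg}, and methods with memory are analyzed in the frequency domain in \cite{ap}. The closest transfer principle that we know of is that of Xue and Bailey \cite{xb}, which passes from scalar games to unconstrained network zero-sum games by decomposing them into modes.

In numerical analysis, the classical stability theory for nonlinear monotone equations \cite{dahl,bb,hw} covers implicit methods. It covers explicit methods under a cocoercivity condition, which excludes rotations. For explicit methods that are stable on a half-disc, stability is known for \emph{linear} equations \cite{kw,sunshu,tadmor}. For nonlinear semibounded operators, the norm can increase in one step of many standard explicit schemes \cite{ranocha}. To our knowledge, global convergence under \eqref{mono} with $h$ of order $1/L$ is new already for the classical Runge--Kutta method and the three-step Adams--Bashforth method.

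Several tools are borrowed. Lemma \ref{affine} combines the transportation formula of \cite{bss} with an estimate for enlargements of Lipschitz operators \cite{ms}. Pairing a trajectory with a filtered copy of itself is the multiplier technique of \cite{zf,no}. The continuation argument in Appendix A.5 is that of \cite{mr}, and the trace-norm bound there adapts \cite{bd}.

\section{Global Convergence for Monotone Games}
The following inequality makes precise the statement that nonlinearity requires dissipation.

\begin{lemma}\label{affine}
Let $F:\R^d\to\R^d$ be monotone and $\ell$-Lipschitz. Let $(P_j)$ be a bounded sequence of points, and let $(a_j)$ be absolutely summable real numbers with $\sum_ja_j=0$. Then
\begin{align*}
\Big\|\sum_ja_jF(P_j)\Big\|\le\ell\,\Big\|\sum_ja_jP_j\Big\|+2\Big(\ell\sum_{j,k}|a_j||a_k|\,\ip{F(P_j)-F(P_k)}{P_j-P_k}\Big)^{1/2}.
\end{align*}
\end{lemma}

\subsection{Convergence for Small Step-Sizes}

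\begin{theorem}\label{main}
Suppose that the method \eqref{method} passes the bilinear test with order $r$. Suppose that all weights are positive, or that $r=1$ and all weights are nonnegative. Then there are constants $\ell_0,C>0$, depending only on the method, with the following property. On every monotone $L$-Lipschitz game and for every $0<h\le\ell_0/L$, the method converges. Moreover, for every equilibrium $w^*$ and all $t\ge1$,
\begin{align}
\|x_t-\be w^*\|&\le C\,\|x_0-\be w^*\|,\label{stab}\\
\|\xi(w_t)\|+\max_i\|\xi(W_{t,i})\|&\le \frac{C\,\|x_0-\be w^*\|}{h\,t^{1/(2r)}}.\label{rate}
\end{align}
\end{theorem}

The game \eqref{bil} is itself monotone. Hence, for methods with positive weights, the bilinear test is necessary and sufficient for convergence on all monotone games at all small values of $hL$. This includes every method with one gradient call per step. The rate \eqref{rate} is attained on bilinear games.

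\begin{proposition}\label{tight}
Suppose that the method passes the bilinear test with order $r$. There is $c>0$ such that, for all $h,L>0$ and all sufficiently large $t$, some game $\min_\theta\max_\phi a\theta\phi$ with $0<a\le L$ satisfies $\|\xi(w_t)\|\ge c\|w_0\|/(h\,t^{1/(2r)})$ when $x_0=\be w_0$.
\end{proposition}

Under the usual growth conditions, the convergence is linear. The second case below contains all bilinear games with a stationary point, the setting of \cite{peng}.

\begin{corollary}\label{linear}
In the setting of Theorem \ref{main}, there are $c,C>0$ depending only on the method such that the following hold.
\begin{enumerate}
\item If the game is $\mu$-strongly monotone, then $\|x_t-\be w^*\|\le C\exp(-c\,h\mu t)\,\|x_0-\be w^*\|$.
\item If $\|\xi(w)\|\ge\eta\operatorname{dist}(w,\xi^{-1}(0))$ for all $w$, where $0<\eta\le L$, then
\[
h\|\xi(w_t)\|\le C\exp\big(-c\,(h\eta)^{2r}t\big)\,\|x_0-\be w^*\|.
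\]
\end{enumerate}
\end{corollary}

\subsection{Comparison with the Linear Stability Limit}
The constant $\ell_0$ depends on the coefficients. This matters for parameter choices such as $\beta\gg\alpha$ in \eqref{sca}, which are advocated in \cite{peng}. We now remove this dependence, on strongly monotone games, for the $n$-step methods
\begin{align}\label{nstep}
W_t=\sum_{j=1}^n\big(\alpha_jW_{t-j}-\beta_j\,\xi(W_{t-j})\big),\qquad \sum_{j=1}^n\alpha_j=1 .
\end{align}
The real coefficients are otherwise arbitrary, and the step-size is absorbed in the $\beta_j$.

\begin{theorem}\label{uniform}
There is an absolute constant $C$ with the following property. Suppose that \eqref{nstep} converges from every initialization on all the games
\begin{align*}
\min_{\theta\in\R}\max_{\phi\in\R}\ \tfrac {a_1}2(\theta^2-\phi^2)+a_2\theta\phi,\qquad a_1>0,\quad a_1^2+a_2^2\le L_{\rm lin}^2 .
\end{align*}
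Then it converges linearly, from every initialization, on every strongly monotone $L$-Lipschitz game with $L\le L_{\rm lin}/(Cn^2)$.
\end{theorem}

For Grad-SCA we have $n=2$. So its linear and nonlinear stability limits agree up to an absolute constant, uniformly in $(\alpha,\beta)$.

\section{Examples}
\subsection{Methods That Pass the Test}
To apply Theorem \ref{main}, it suffices to expand one eigenvalue. Table \ref{tab} gives some results. In Grad-SCA we put $h=\alpha$ and $\gamma=\beta/\alpha$. Its version with momentum $\tau\in(-1,1)$ is
\[
W_{t+1}=W_t+\tau(W_t-W_{t-1})-(1-\tau)\big(g_t+\gamma(g_t-g_{t-1})\big).
\]
Extragradient is $w_{t+1}=w_t-h\xi(w_t-\gamma h\xi(w_t))$. The first three rows require the displayed $c_0$ to be positive.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccc}
\hline
Method & Weights & $c_0$ & $r$ & Tight rate\\
\hline
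Grad-SCA & $1$ & $2\gamma-1$ & $1$ & $t^{-1/2}$\\
Grad-SCA with momentum & $1$ & $2\gamma-\frac{1+\tau}{1-\tau}$ & $1$ & $t^{-1/2}$\\
Extragradient & $(0,1)$ & $2\gamma-1$ & $1$ & $t^{-1/2}$\\
Three-step Adams--Bashforth & $1$ & $3/4$ & $2$ & $t^{-1/4}$\\
Kutta's third-order method & $(\frac16,\frac23,\frac16)$ & $1/12$ & $2$ & $t^{-1/4}$\\
Classical Runge--Kutta & $(\frac16,\frac13,\frac13,\frac16)$ & $1/72$ & $3$ & $t^{-1/6}$\\
\hline
\end{tabular}
\caption{Worst-case last-iterate rates of $\|\xi(w_t)\|$ on monotone Lipschitz games.}\label{tab}
\end{table}

\subsection{A Method with a Negative Weight}
Consider the third-order Runge--Kutta method
\begin{align}\label{bad}
W_1=w,\quad W_2=w-g_1,\quad W_3=w-\tfrac9{16}g_1-\tfrac3{16}g_2,\quad w^+=w-\tfrac5{18}g_1+\tfrac16g_2-\tfrac89g_3 .
\end{align}
It has $R(\lambda)=1-\lambda+\lambda^2/2-\lambda^3/6$. On every linear game it produces the same iterates as Kutta's method, which is covered by Theorem \ref{main}.\begin{proposition}\label{neg}
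For all $h,L>0$, there is a strongly monotone $L$-Lipschitz game on $\R^2$ on which the iterates of \eqref{bad}, from a suitable starting point, stay forever on a circle around the equilibrium.
\end{proposition}

\subsection{Pairwise Inequalities Do Not Suffice}
Many convergence proofs, by hand or by computer, use \eqref{mono} only at pairs of visited points and the equilibrium. These conditions do not guarantee that a monotone Lipschitz field through the data exists \cite{rtbg}. For $r\ge2$ this gap is decisive.

\begin{proposition}\label{pseudo}
Suppose that $s=1$ and that the method passes the bilinear test with order $r\ge2$. For every $\ell>0$, there is a nonconstant periodic solution $(x_t,W_t,g_t)$ of the two linear equations in \eqref{method} such that the map $W_t\mapsto g_t$, $0\mapsto0$ is strongly monotone and $\ell$-Lipschitz on its finite domain.
\end{proposition}

By Theorem \ref{main}, for $\ell\le\ell_0$ these cycles do not come from any monotone game with $hL\le\ell_0$. Lemma \ref{affine} can exclude them because its proof evaluates the field away from the trajectory.

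\section{Conclusion}
For fixed-coefficient methods with positive weights, damping a uniform circular motion is equivalent to converging on all smooth monotone games at small step-sizes. The order of the damping determines the last-iterate rate. This justifies, for a large class of methods and games, the practice of testing a method on $\theta\phi$.

Our results concern deterministic, unconstrained, monotone games in which all players use the same coefficients. Alternating schemes such as Grad-ACA \cite{peng} are not covered. We have not classified all methods with zero or negative weights, and we do not know whether the factor in Theorem \ref{uniform} must grow with $n$.

\appendix
\section{Proofs in Section 3}
\subsection{Proof of Lemma \ref{affine}}
\textbf{Proof} Write $F_j=F(P_j)$ and $d_{jk}=\ip{F_j-F_k}{P_j-P_k}$. For a probability vector $p$, put $\bar P=\sum p_jP_j$, $\bar F=\sum p_jF_j$ and $\varepsilon=\frac12\sum p_jp_kd_{jk}$. For every point $Y$,
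\[
\ip{F(Y)-\bar F}{Y-\bar P}=\sum_jp_j\ip{F(Y)-F_j}{Y-P_j}-\varepsilon\ge-\varepsilon .
\]
Let $\delta=F(\bar P)-\bar F$ and take $Y=\bar P-\delta/(2\ell)$. By Lipschitz continuity the left side is at most $-\|\delta\|^2/(4\ell)$. Hence
\[
\|F(\bar P)-\bar F\|^2\le2\ell\sum_{j,k} p_jp_kd_{jk}.
\]
We may assume that $S=\frac12\sum|a_j|>0$. Apply this bound to $p=a^+/S$ and $p=a^-/S$, with barycenters $\bar P^\pm$. Then
\[
\Big\|\sum_j a_jF_j\Big\|\le S\|F(\bar P^+)-F(\bar P^-)\|+\sum_\pm\Big(2\ell\sum_{j,k}a_j^\pm a_k^\pm d_{jk}\Big)^{1/2}.
\]
Since $S(\bar P^+-\bar P^-)=\sum a_jP_j$ and $d_{jk}\ge0$, the lemma follows.\qed

\subsection{Proof of Theorem \ref{main}}
\textbf{Proof} Put $F=h\xi$ and $\ell=hL\le1$. The constants in $\lesssim$ and $O(\cdot)$ depend only on the method. We decrease $\ell_0$ finitely many times.

\medskip\noindent\textbf{Step 1: elementary bounds.} Define
\[
x_t'=x_t-\be w_t,\qquad \nu_t=\|x'_t\|+\|F(w_t)\|.
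\]
The quantity $\nu_t$ measures the speed of the method. We have $W_t-\one w_t=Ux'_t-Ag_t$ and $\|g_t-\one F(w_t)\|\le\ell\|W_t-\one w_t\|$. For small $\ell$ this gives $\|g_t\|\lesssim\|F(w_t)\|+\ell\|x_t'\|$ and
\begin{align}\label{e1}
\|g_t\|+\|W_t-\one w_t\|+\|w_{t+1}-w_t\|\lesssim\nu_t\lesssim\|x'_t\|+\|g_t\|.
\end{align}
Also $x'_{t+1}=(Q-\be\bpi^T)x'_t-(I-\be\bpi^T)Bg_t$, and $Q-\be\bpi^T$ has spectral radius less than $1$. Therefore
\begin{align}\label{e2}
\max_{t\le T}\nu_t\lesssim\nu_0+\max_{t\le T}\|F(w_t)\|,\qquad \sum_{t<T}\nu_t^2\lesssim\nu_0^2+\sum_{t<T}\|g_t\|^2 .
\end{align}

\medskip\noindent\textbf{Step 2: filters.} A \emph{filter} $E$ is an absolutely summable sequence $(E_k)_{k\in\mathbb Z}$ of real matrices. It acts on bounded sequences by $(EX)_t=\sum_kE_kX_{t-k}$. We identify it with its symbol $E(z)=\sum_kE_kz^k$, where $z=\exp(\rmi\omega)$ and $|\omega|\le\pi$. Its adjoint has the symbol $E(z)^*$. We say that $E$ has $j$ moments if $\sum|k|^j\|E_k\|<\infty$. Smooth symbols have all moments. If $E$ has $j\ge1$ moments and $E(1)=0$, then $E/(1-z)$ is a filter with $j-1$ moments.

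We write $\Delta=1-z$, $\hat X=\sum_tX_tz^t$ and $\ip XY=\sum_t\ip{X_t}{Y_t}$. The $\ell^q(\mathbb Z)$ norm is $\|\cdot\|_q$, and $O_1(\delta)$ denotes a sequence with $\|\cdot\|_1\lesssim\delta$.

Let $E$ be a scalar filter with one moment, and let $\|\Delta X\|_1<\infty$. Write $E=E(1)\frac{1+z}2+(1-z)\tilde E$. The first part telescopes and $(1+z)/(1-z)$ is purely imaginary. So Parseval's identity gives
\begin{align}\label{sum}
\ip{\Delta X}{EX}=\frac{E(1)}2\big(\|X_{+\infty}\|^2-\|X_{-\infty}\|^2\big)+\frac1{2\pi}\int_{-\pi}^\pi\re\Big(\frac{E}{1-z}\Big)\,\|\widehat{\Delta X}\|^2\,d\omega .
\end{align}

\medskip\noindent\textbf{Step 3: the slow mode.} The transfer function of the method is
\[
K(z)=A+zU(I-zQ)^{-1}B .
\]
The function $G=(1-z)K$ is analytic on a neighborhood of the closed unit disc, and $G(1)=\one b^T$. Near $z=1$ it has a simple analytic eigenvalue $\sigma$ with $\sigma(1)=1$. The spectral projector is $\Pi=vy^*$, where
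\[
v=\Pi\one,\qquad y^*=b^T\Pi/(b^T\Pi\one),\qquad y^*v=1,\qquad v(1)=\one,\qquad y(1)=b .
\]
Since $G(I-\Pi)$ vanishes at $z=1$, the function $K(I-\Pi)$ is analytic there. We extend $v,y,\sigma$ from a small arc around $1$ to filters with smooth symbols, keeping $\sigma$ nonzero. Identities involving eigenvectors are used only on that arc.

We claim that
\begin{align}\label{damp}
\kappa(\omega):=\re\frac{\sigma}{1-z}=\frac{c_0}2\,\omega^{2r-2}(1+o(1))\qquad(\omega\to0).
\end{align}
Indeed, let $\lambda=-(1-z)/\sigma=\rmi\omega+O(\omega^2)$. Then $I+\lambda K(z)$ is singular. By Schur complements,
\[
\det(I-zQ)\det(I+\lambda K(z))=\det(I-zQ_\lambda).
\]
Hence $R(\lambda)=1/z$, and so
\[
0=\log|R(\lambda)|=\log|R(\rmi\operatorname{Im}\lambda)|-(1+o(1))\re\lambda .
\]
By \eqref{test}, $\re\lambda=-\frac{c_0}2\omega^{2r}(1+o(1))$. Since $\kappa=-\re\lambda/|\lambda|^2$, the claim follows.

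Fix a smooth even function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. For a large number $M$, to be chosen in Step 4, put
\[
\chi=\chi_0(M\omega),\qquad\chi_1=\chi_0(2M\omega),\qquad\chi_2=\chi_0(4M\omega),
\]
\[
a=I-\chi_1\Pi,\qquad K_a=K(I-\chi_2\Pi).
\]
The filter $a$ removes the slow mode. Both $a$ and $K_a$ have smooth symbols, and
\begin{align}\label{aK}
a(1)\one=0,\qquad aK=K_aa .
\end{align}

\medskip\noindent\textbf{Step 4: a multiplier adapted to the slow mode.} If all weights are positive, let $\tilde b=b$. Otherwise let $\tilde b=\one/s$. Let $\psi$ be the scalar filter with $\psi_k$ proportional to $(1+|k|/M)^{-6}$ and $\sum_k\psi_k=1$. It has four moments. Define
\[
\Lambda=\diag(\tilde b)-\psi\,\tilde b\tilde b^T,\qquad m=v^*\Lambda v .
\]
Then $\Lambda(1)\one=0$, and $m$ is real and even with $m(1)=0$. Thus $m=|1-z|^2m_1$, where $m_1$ has two moments. By the Cauchy--Schwarz inequality,
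\[
m\ge(1-\psi)|\tilde b^Tv|^2\ge\psi_1|1-z|^2|\tilde b^Tv|^2,
\]
where $\psi_1>0$ is the coefficient of $z$ in $\psi$. So for large $M$, the function $m_1$ has a positive lower bound on the support of $\chi$, and $\kappa\gtrsim|1-z|^{2r-2}$ there.

Put $J=I-yv^*$ and
\[
f_0=J(\tilde b-b),\qquad f_1=J\diag(\tilde b)v-f_0,\qquad f_2=J\tilde b\tilde b^Tv-f_0 .
\]
These vectors are smooth, independent of $M$, and orthogonal to $v$ near $z=1$. Moreover $f_1(1)=f_2(1)=0$. With $f=f_1-\psi f_2$, we have
\[
\Lambda v=my+f+(1-\psi)f_0 .
\]
Define Hermitian filters $H,H',\Lambda'$ by
\[
H=\chi\,(fy^*+yf^*),\qquad H'=\chi\,(1-\psi)(f_0y^*+yf_0^*),
\]
\begin{align}\label{dec}
\Lambda=m\chi^2yy^*+H+H'+\Lambda' .
\end{align}
Where $\chi=1$ we have $\Lambda'v=0$. Hence $\Lambda'=a^*\Lambda'a$. Likewise $f_0^*=f_0^*a$. Note that $H(1)=0$, and that $H'=0$ if all weights are positive.

We now show that $H$ is small. Let $E$ be a fixed smooth symbol with $E(1)=0$. Then $\chi E$ is supported on an arc of length $2/M$, and its $j$-th derivative is $O(M^{j-1})$. Integrating by parts six times, its Fourier coefficients satisfy
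\[
\|(\chi E)_k\|\lesssim M^{-2}(1+|k|/M)^{-6}\lesssim\psi_k/M,
\]
with constants independent of $M$. Also $\sum_j\psi_j\psi_{k-j}\le2^7\psi_k$, because one of $|j|$ and $|k-j|$ is at least $|k|/2$. Since $H=\chi E-\psi\chi E'$ for two such symbols $E,E'$, we get $\|H_k\|\lesssim\psi_k/M$. We fix $M$ so large that
\begin{align}\label{small}
|H_{k,ij}|\le\tfrac12\,\psi_k\tilde b_i\tilde b_j\qquad\text{for all }k,i,j .
\end{align}
From now on all filters depend only on the method.

\medskip\noindent\textbf{Step 5: dissipation controls the remainder.} Fix $T\ge1$ and let $\bar\nu=\max_{t\le T}\nu_t$. We freeze the trajectory outside $[0,T)$:
\[
P_t=\begin{cases}\one w_0,&t<0,\\ W_t,&0\le t<T,\\ \one w_T,&t\ge T,\end{cases}\qquad u_{t,i}=F(P_{t,i}).
\]
Write $u=u^\circ+u^\partial$, where $u^\circ$ is supported in $[0,T)$ and $u^\partial$ outside it. By \eqref{e1},
\begin{align}\label{inc}
\|u\|_\infty\lesssim\bar\nu,\qquad\|P_{t,i}-P_{t-k,j}\|\lesssim(1+|k|)\bar\nu,\qquad\|\Delta u\|_\infty\lesssim\ell\bar\nu,
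\end{align}
and $\Delta u$ is supported in $[0,T]$. The sequence $u^\partial$ is $\one$ times a sum of two step functions. Hence $\Delta u^\partial$ and $au^\partial$ are $O_1(\bar\nu)$. For each fixed filter $E$ with one moment, we also have
\begin{align}\label{bdry}
\sum_{t=0}^T\|(Eu^\partial)_t\|\lesssim\bar\nu .
\end{align}

Let $Ku^\circ$ denote convolution with the Taylor coefficients of $K$. By \eqref{method}, the expression $UQ^tx_0-(Ku^\circ)_t$ equals $W_t$ for $0\le t<T$, and equals $UQ^{t-T}x_T$ for $t\ge T$. The sequences $Q^kx_0'$ and $Q^kx'_T$ decay exponentially in $k$, so
\[
P=\one w_0-Ku^\circ+O_1(\bar\nu).
\]
Define the slow parts $\zeta=\chi y^*P$, $p=\chi y^*u$ and $p^\circ=\chi y^*u^\circ$. Using \eqref{aK} and $y^*G=\sigma y^*$, we obtain
\begin{align}\label{lin}
\Delta\zeta=-\sigma p^\circ+O_1(\bar\nu),\qquad aP=-K_a\,au+O_1(\bar\nu).
\end{align}

Define the dissipation by
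\[
D_{k,ij}=\sum_t\ip{u_{t,i}-u_{t-k,j}}{P_{t,i}-P_{t-k,j}}\ge0,\qquad \D=\frac12\sum_{k,i,j}\psi_k\tilde b_i\tilde b_jD_{k,ij}.
\]
The first sum has at most $T+|k|$ nonzero terms, all bounded, so $\D<\infty$. Let $E$ be a Hermitian filter with one moment and $E(1)\one=0$. Then $(EP)_{t,i}=\sum_{k,j}E_{k,ij}(P_{t-k,j}-P_{t,i})$. Symmetrizing with $E_{-k,ji}=E_{k,ij}$ gives
\begin{align}\label{lap}
\ip u{EP}=-\frac12\sum_{k,i,j}E_{k,ij}D_{k,ij}.
\end{align}
In particular $\ip u{\Lambda P}=\D$, and \eqref{small} gives $|\ip u{HP}|\le\D/2$.

The coefficients in each row of $a$ sum to zero. Apply Lemma \ref{affine} to each entry of $(au)_t$ and take the $\ell^2$ norm. Since $a$ is smooth, $\sum_j\|a_j\|\|a_{j+k}\|\lesssim\psi_k$. We get
\[
\|au\|_2\le\ell\|aP\|_2+O(\sqrt{\ell\D}).
\]
By \eqref{lin}, $\|aP\|_2\lesssim\|au\|_2+\bar\nu$. For small $\ell$ it follows that
\begin{align}\label{rem}
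\|au\|_2\lesssim\sqrt\ell\,(\sqrt\D+\bar\nu),\qquad\|aP\|_2\lesssim\sqrt\D+\bar\nu .
\end{align}

\medskip\noindent\textbf{Step 6: the speed cannot grow.} We insert \eqref{dec} into $\D=\ip u{\Lambda P}$. The term $H$ has already been bounded by $\D/2$. By \eqref{rem},
\[
|\ip u{\Lambda'P}|=|\ip{au}{\Lambda'aP}|\lesssim\sqrt\ell\,(\D+\bar\nu^2).
\]
For the slow term, \eqref{lin} and \eqref{inc} give
\[
\ip u{m\chi^2yy^*P}=\ip{\Delta p}{m_1\Delta\zeta}=-\ip{\Delta p}{m_1\sigma p^\circ}+O(\ell\bar\nu^2).
\]
Replacing $p^\circ$ by $p$ changes the right side by $\ip{\Delta u}{Eu^\partial}$ for a filter $E$ with one moment. This is $O(\ell\bar\nu^2)$ by \eqref{inc} and \eqref{bdry}. Since $p_{-\infty}=F(w_0)$ and $p_{+\infty}=F(w_T)$, formula \eqref{sum} yields
\[
\ip u{m\chi^2yy^*P}=\frac{m_1(1)}2\big(\|F(w_0)\|^2-\|F(w_T)\|^2\big)-\mathcal I+O(\ell\bar\nu^2),
\]
where $\mathcal I=\frac1{2\pi}\int m_1\kappa\,\|\widehat{\Delta p}\|^2d\omega$. The function $\widehat{\Delta p}$ vanishes outside the support of $\chi$. Thus $\mathcal I\ge0$, and $\mathcal I\gtrsim\|\Delta p\|_2^2$ if $r=1$.

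The term $H'$ is present only when some weight is zero, and then $r=1$. We have
\[
\ip u{H'P}=\ip{f_0^*au}{(1-\psi)\zeta}+\ip{(1-\psi)p}{f_0^*aP}.
\]
The filter $1-\psi$ is divisible by $|1-z|^2$, and \eqref{lin} gives $\|\Delta^2\zeta\|_2\lesssim\|\Delta p\|_2+\bar\nu$. This bounds the first pairing. In the second, substitute \eqref{lin} for $aP$ and use $\|\Delta p\|_\infty\lesssim\ell\bar\nu$. The result is
\[
|\ip u{H'P}|\lesssim\|au\|_2\,(\|\Delta p\|_2+\bar\nu)+\ell\bar\nu^2\lesssim\sqrt\ell\,(\D+\mathcal I+\bar\nu^2).
\]

Add the four terms and absorb $\sqrt\ell\,(\D+\mathcal I)$. For small $\ell$,
\[
\D+\|F(w_T)\|^2\lesssim\|F(w_0)\|^2+\sqrt\ell\,\bar\nu^2 .
\]
This holds for every $T$, and $\bar\nu$ is nondecreasing in $T$. By \eqref{e2}, $\bar\nu^2\lesssim\nu_0^2+\sqrt\ell\,\bar\nu^2$. Hence $\bar\nu\lesssim\nu_0$ for small $\ell$. Any time can serve as the initial time, so we have proved
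\begin{align}\label{speed}
\nu_t\lesssim\nu_{t'}\ \ \text{for all } t\ge t',\qquad \D\lesssim\nu_0^2,\qquad\|au\|_2\lesssim\nu_0 .
\end{align}

\medskip\noindent\textbf{Step 7: the distance cannot grow.} Translate so that $w^*=0$. Let $\rho=\|x_0\|$, so that $\nu_0\lesssim\rho$, and let $\rho_T=\max_{t\le T}\|w_t\|$. Since the weights are nonnegative,
\[
\mathcal E:=\sum_{t<T}\sum_ib_i\ip{g_{t,i}}{W_{t,i}}=\ip{u^\circ}{\diag(b)P}\ge0 .
\]
The filter $H''=\diag(b)-\chi^2yy^*$ is smooth and Hermitian, and $H''(1)\one=0$. By \eqref{lap}, $|\ip u{H''P}|\lesssim\D$. For each $k$, at most $|k|$ times $t\notin[0,T)$ can have $P_{t-k,j}\ne P_{t,i}$. So \eqref{inc} gives $|\ip{u^\partial}{H''P}|\lesssim\bar\nu^2$. With \eqref{lin} and \eqref{speed}, we obtain
\[
\mathcal E=\ip{p^\circ}\zeta+O(\nu_0^2)=-\ip{\Delta\zeta}{\bar\sigma^{-1}\zeta}+O(\nu_0^2+\nu_0\rho_T).
\]
On the support of $\chi$, we have $\re\big(\bar\sigma^{-1}/(1-z)\big)=\kappa/|\sigma|^2\gtrsim|1-z|^{2r-2}$. Also $\zeta_{-\infty}=w_0$ and $\zeta_{+\infty}=w_T$. By \eqref{sum},
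\[
\|w_T\|^2+\mathcal E+\|\Delta^r\zeta\|_2^2\lesssim\rho^2+\rho\rho_T .
\]
Applying this at all horizons up to $T$ gives $\rho_T\lesssim\rho$. Together with \eqref{speed}, this proves \eqref{stab}. It also gives
\begin{align}\label{dist}
\mathcal E+\|\Delta^r\zeta\|_2^2\lesssim\rho^2 .
\end{align}

\medskip\noindent\textbf{Step 8: the rate.} Let $\zeta^\circ=\chi y^*P^\circ$, where $P^\circ$ equals $P$ on $[0,T)$ and vanishes elsewhere. Then $\|\zeta^\circ\|_2^2\lesssim T\rho^2$ and $\Delta(\zeta-\zeta^\circ)=O_1(\rho)$. By \eqref{dist}, $\|\Delta^r\zeta^\circ\|_2\lesssim\rho$. H\"older's inequality on the Fourier side gives
\[
\|\Delta\zeta^\circ\|_2^2\le\|\zeta^\circ\|_2^{2-2/r}\,\|\Delta^r\zeta^\circ\|_2^{2/r}\lesssim\rho^2\,T^{1-1/r},
\]
and the same bound follows for $\|\Delta\zeta\|_2^2$. Next,
\[
u=\chi_1v\,p^\circ+\chi_1\Pi u^\partial+au .
\]
By \eqref{lin}, \eqref{bdry} and \eqref{speed}, this implies $\sum_{t<T}\|g_t\|^2\lesssim\|\Delta\zeta\|_2^2+\nu_0^2$. Using \eqref{speed} and \eqref{e2}, we conclude that
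\begin{align}\label{nurate}
T\nu_T^2\lesssim\sum_{t<T}\nu_t^2\lesssim\rho^2\,T^{1-1/r}.
\end{align}
With \eqref{e1}, this proves \eqref{rate}.

Finally, $(w_t)$ is bounded and $\nu_t\to0$. So a subsequence of $x_t$ tends to $\be\bar w$ for some equilibrium $\bar w$. Applying \eqref{stab} with $w^*=\bar w$, starting from the times of this subsequence, shows that $x_t\to\be\bar w$.\qed

\subsection{Proof of Proposition \ref{tight}}
\textbf{Proof} Take $a=t^{-1/(2r)}/h$, which is at most $L$ for large $t$, and let $\lambda=-\rmi ha$. The spectral projector of $Q_\lambda$ at $R(\lambda)$ is $\be\bpi^T+O(\lambda)$. The remaining spectrum stays in a fixed disc of radius less than $1$. Hence, as $t\to\infty$,
\[
w_t=\bpi^TQ_\lambda^t\be\,w_0=\big((1+o(1))R(\lambda)^t+o(1)\big)w_0 .
\]
By \eqref{test}, $|R(\lambda)|^t\to\exp(-c_0/2)$. Since $\|\xi(w_t)\|=a\|w_t\|$, the claim follows.\qed

\subsection{Proof of Corollary \ref{linear}}
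\textbf{Proof} We use the notation of Appendix A.2.

(1). Choose $i$ with $b_i>0$. Strong monotonicity and \eqref{dist} give $\sum_{t<T}\|W_{t,i}\|^2\lesssim\rho^2/(h\mu)$. By \eqref{e1}, $\|g_t\|\lesssim\ell(\|W_{t,i}\|+\nu_t)$ and $\|x_t\|\lesssim\|W_{t,i}\|+\nu_t$. For small $\ell_0$, \eqref{e2} now yields $\sum_{t<T}\|x_t\|^2\lesssim\rho^2/(h\mu)$. Applying \eqref{stab} from each time $t<T$, we get $\|x_T\|^2\lesssim\|x_0\|^2/(h\mu T)$. So the error is halved every $O(1/(h\mu))$ steps, and \eqref{stab} controls the steps in between.

(2). Let $\tilde w$ be an equilibrium nearest to $w_t$. Then $\|x_t-\be\tilde w\|\lesssim\nu_t/(h\eta)$. Starting \eqref{nurate} at time $t$ gives $\nu_{t+T}\lesssim\nu_t\,T^{-1/(2r)}/(h\eta)$. So $\nu$ is halved every $O((h\eta)^{-2r})$ steps, and \eqref{speed} controls the steps in between.\qed

\subsection{Proof of Theorem \ref{uniform}}
\textbf{Proof} Let $\mathcal A(z)=1-\sum_j\alpha_jz^j$ and $\mathcal B(z)=\sum_j\beta_jz^j$. The games in the hypothesis have $\xi(w)=(a_1-\rmi a_2)w$. So the hypothesis says that
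\begin{align}\label{hyp}
\mathcal A(z)+\lambda\mathcal B(z)\ne0\qquad\text{whenever } |z|\le1,\ \re\lambda>0,\ |\lambda|\le L_{\rm lin}.
\end{align}

\medskip\noindent\textbf{Step 1: a filter.} On the unit circle, $\mathcal A$ and $\mathcal B$ have no common zero. Put
\[
q_1=|\mathcal A|^2,\qquad q_2=|\mathcal A|^2+L_{\rm lin}^2|\mathcal B|^2,\qquad q=q_1/q_2\in[0,1].
\]
Fix a smooth compactly supported $\vartheta:\R\to[0,1]$ that equals $0$ on $[0,\frac15]$ and $1$ on $[\frac12,1]$. Let $a=\vartheta(q)$ and $\lambda(z)=-\mathcal A/\mathcal B\in\mathbb C\cup\{\infty\}$. Then $a$ is a real even symbol with
\[
a=0\ \text{ where }|\lambda|\le L_{\rm lin}/2,\qquad a=1\ \text{ where }|\lambda|\ge L_{\rm lin}.
\]
In particular $a(1)=0$.

We claim that $S:=\sum_k|a_k|\le C_1n$ for an absolute constant $C_1$. Let $\mathcal P$ be the projection of $\ell^2(\mathbb Z)$ onto the indices $t\ge0$. Since $q_1,q_2$ are trigonometric polynomials of degree at most $n$, their commutators with $\mathcal P$ have rank at most $2n$. Hence
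\[
[\mathcal P,q]=[\mathcal P,q_1]q_2^{-1}-q\,[\mathcal P,q_2]q_2^{-1}
\]
has rank at most $4n$. Its norm is at most $2$, so its trace norm is at most $8n$. Since $q$ is self-adjoint, Duhamel's formula gives $\|[\mathcal P,\exp(\rmi\tau q)]\|_{\rm tr}\le8n|\tau|$ for real $\tau$. By Fourier inversion of $\vartheta$, we get $\|[\mathcal P,a]\|_{\rm tr}=O(n)$ with an absolute constant.

The entries of $[\mathcal P,a]$ at $(j,-j-1)$ for $j\ge0$ are the $a_{2j+1}$. Those at $(j,-j)$ for $j\ge1$ are the $a_{2j}$. Each family lies in distinct rows and columns, so the sum of its moduli is at most the trace norm. Thus $S\le1+4\|[\mathcal P,a]\|_{\rm tr}$, which proves the claim.

\medskip\noindent\textbf{Step 2: an a priori bound.} Let $\xi$ be $\mu$-strongly monotone and $L$-Lipschitz, translated so that $\xi(0)=0$. Let $W$ be any square-summable sequence, and put $u_t=\xi(W_t)$. Apply Lemma \ref{affine} to $(au)_t$, square, and sum over $t$. By Parseval's identity,
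\[
\int a^2\big(\|\hat u\|^2-2L^2\|\hat W\|^2\big)\,d\omega\le8L\int m\,\re\ip{\hat u}{\hat W}\,d\omega,
\]
where now $m=\sum_{j,k}|a_j||a_k|\,|z^j-z^k|^2\in[0,2S^2]$. Strong monotonicity gives $\int\re\ip{\hat u}{\hat W}\ge\mu\int\|\hat W\|^2$. Therefore $\int\mathcal H_z(\hat W,\hat u)\,d\omega\ge0$, where
\[
\mathcal H_z(X,Y)=8L(1+m)\re\ip YX-8L\mu\|X\|^2-a^2\big(\|Y\|^2-2L^2\|X\|^2\big).
\]

We show that $\mathcal H_z(X,Y)<0$ for every nonzero $(X,Y)\in\mathbb C^2$ with $\mathcal AX+\mathcal BY=0$. If $|\lambda(z)|\le L_{\rm lin}$, then $Y=\lambda X$, and $\re\lambda\le0$ by \eqref{hyp}. Moreover, $a\neq0$ implies $|\lambda|\ge L_{\rm lin}/2\ge\sqrt2L$. So $\mathcal H_z\le-8L\mu|X|^2<0$. Otherwise $a=1$ and $|X|\le|Y|/L_{\rm lin}$, so
\[
\mathcal H_z\le\Big(\frac{8(1+2S^2)L}{L_{\rm lin}}+\frac{2L^2}{L_{\rm lin}^2}-1\Big)|Y|^2<0
\]
when $L\le L_{\rm lin}/(Cn^2)$ with $C$ a large absolute constant.

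By compactness, there are $\delta,C'>0$ such that, for all $|z|=1$ and all $X,Y$,
\[
\mathcal H_z(X,Y)\le-\delta|X|^2+C'|\mathcal AX+\mathcal BY|^2 .
\]
Apply this in each coordinate and integrate. We obtain
\begin{align}\label{apriori}
\|W\|_2\le\Gamma\,\|\mathcal AW+\mathcal B\,\xi(W)\|_2 ,
\end{align}
where $\Gamma$ depends on $\xi$ only through $\mu$ and $L$.

\medskip\noindent\textbf{Step 3: continuation.} For $\tau\in[0,1]$, the field $\xi_\tau(w)=(1-\tau)\mu w+\tau\xi(w)$ is $\mu$-strongly monotone and $L$-Lipschitz. On sequences supported on $t\ge0$, the map $\mathcal T_\tau(W)=\mathcal AW+\mathcal B\,\xi_\tau(W)$ has a causal inverse, because $\mathcal A(0)=1$ and $\mathcal B(0)=0$. Call $\tau$ \emph{good} if this inverse preserves square summability. By \eqref{hyp} with $\lambda=\mu$, the value $0$ is good.

If $\tau$ is good, then \eqref{apriori} and causality give $\|W\|_{[0,T]}\le\Gamma\|\mathcal T_\tau(W)\|_{[0,T]}$ for every $W$ and $T$. Here $\|\cdot\|_{[0,T]}$ is the $\ell^2$ norm on $[0,T]$. Consequently,
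\[
\|W\|_{[0,T]}\le\Gamma\|\mathcal T_{\tau'}(W)\|_{[0,T]}+2L\Gamma\,|\tau-\tau'|\sum_j|\beta_j|\,\|W\|_{[0,T]} .
\]
So every $\tau'$ within a fixed distance of a good $\tau$ is good. Hence $1$ is good.

For a trajectory of \eqref{nstep}, the sequence $\mathcal T_1(W)$ vanishes for $t\ge n$. Put $X_t=(W_t,\dots,W_{t+n-1})$ and $\Sigma_t=\sum_{k\ge t}\|X_k\|^2$. Applying \eqref{apriori} from time $t$ gives $\Sigma_t\le\Gamma'\|X_t\|^2$ with a constant $\Gamma'>1$. Thus $\Sigma_{t+1}\le(1-1/\Gamma')\Sigma_t$, which is linear convergence.\qed

\section{Proofs in Section 4}
\subsection{Proof of Proposition \ref{neg}}
\textbf{Proof} Let $\varepsilon=hL/2$ and let $\omega>0$ be small. For $w=\theta+\rmi\phi$, put $\Phi(w)=\frac\varepsilon2(|w|-1)_+^2$. Take the losses $hl_1=\Phi-\omega\theta\phi$ and $hl_2=\Phi+\omega\theta\phi$. Then
\[
h\xi(w)=\rmi\omega w+\nabla\Phi(w)
\]
is monotone and $(\omega+\varepsilon)$-Lipschitz. It commutes with rotations, so $|w^+|$ is a continuous function of $|w|$.

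If $|w|=1/2$, all stages lie in the unit disc, and $|w^+|=|R(\rmi\omega)||w|<|w|$.

Now take $w=1-\omega^2/4$. Then $W_2=(1-\rmi\omega)w$ has modulus $1+\omega^2/4+O(\omega^4)$. Thus $q:=\nabla\Phi(W_2)=\varepsilon\omega^2/4+O(\omega^3)$. The third stage is
\[
W_3=\big(1-\tfrac34\rmi\omega-\tfrac3{16}\omega^2\big)w-\tfrac3{16}q,\qquad |W_3|=1-\big(\tfrac5{32}+\tfrac{3\varepsilon}{64}\big)\omega^2+O(\omega^3)<1 .
\]
So only the stage with negative weight is affected by $\Phi$, and
\[
w^+=R(\rmi\omega)w+\tfrac16(1+\rmi\omega)q .
\]
Since $|R(\rmi\omega)|=1+O(\omega^4)$, we get $|w^+|=|w|+\varepsilon\omega^2/24+O(\omega^3)>|w|$.

Fix $\omega<\varepsilon$ so small that both strict inequalities hold. They persist if we add $\frac\mu2|w|^2$ to both losses with a sufficiently small $\mu>0$. The game is then strongly monotone and $L$-Lipschitz. By the intermediate value theorem, some circle centered at $0$ is invariant.\qed

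\subsection{Proof of Proposition \ref{pseudo}}
\textbf{Proof} Let $K$ be the transfer function from Appendix A.2. For $|z|=1$ and $z\ne1$, the mode
\[
g_t=z^{-t},\qquad W_t=-K(z)z^{-t},\qquad x_t=-z(I-zQ)^{-1}B\,z^{-t}
\]
solves the linear equations in \eqref{method}. The function $K-\frac{1+z}{2(1-z)}$ is analytic on the closed disc and equals $-\frac12$ at $0$. So $\re K$ has mean $-\frac12$ on the circle. Hence $\re K\le-\frac14$ on some closed arc of positive length that avoids $1$.

Let $N$ be large, $\omega=2\pi/N$ and $\delta=\omega^{3/2}$. We place several $N$-periodic modes in separate complex coordinates. The slow one is
\[
W^0_t=\exp(-\rmi\omega t),\qquad g^0_t=\lambda W^0_t,\qquad \lambda=-1/K(\exp(\rmi\omega)).
\]
By Step 3 of Appendix A.2, $|\lambda|=O(\omega)$ and $\re\lambda=O(\omega^4)$. For each of the $N'$ roots of $z^N=1$ in the arc, we add a fast mode with $g_t=\delta z^{-t}/\sqrt{N'}$. The ratio $N'/N$ tends to a positive limit $\tau$.

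For $1\le|k|\le N/2$, the average of $z^k$ over these roots has modulus
\[
\frac{|\sin(\pi kN'/N)|}{N'\,|\sin(\pi k/N)|}.
\]
This is at most $\frac12$ if $|k|\ge N/N'$. For each of the boundedly many other $k$, it tends to $|\sin(\pi k\tau)/(\pi k\tau)|<1$. So the average of $|1-z^k|^2$ is at least a constant $c>0$, uniformly in $k$ and in large $N$.

For $t\not\equiv t'\pmod N$, it follows that
\[
\ip{g_t-g_{t'}}{W_t-W_{t'}}\ge\tfrac c4\,\omega^3-O(\omega^4)>0 .
\]
Since $|W^0_t-W^0_{t'}|\ge\omega/2$, we also have
\[
\|g_t-g_{t'}\|\le|\lambda|\,|W^0_t-W^0_{t'}|+2\delta=O(\sqrt\omega)\,\|W_t-W_{t'}\| .
\]
Similarly, $\ip{g_t}{W_t}\ge\omega^3/4-O(\omega^4)>0$ and $\|g_t\|=O(\omega)\|W_t\|$. On a finite set, strict monotonicity is strong monotonicity. Taking $N$ large completes the proof.\qed

\end{document}
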